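# EXACTLY UNBIASED MULTIPLE IMPUTATION IN MULTIVARIATE LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

Under a suitable prior, Rubin's variance estimator is known to be exactly unbiased when one normal outcome with constant variance is imputed. We obtain exact unbiasedness for several outcomes, general fixed patterns of missing values, and independent units with arbitrary unknown error distributions and covariance matrices. The analysis is linear and prespecified, and it need not be congenial. Under an explicit condition on the missing part of the design, such imputations exist if and only if the parameter remains estimable after any one unit is deleted. In multivariate regression, two imputations reach the generalized least squares bound up to $O(n^{-2})$, and this order is optimal. An exact bias formula for posterior imputation shows why a change of prior for the covariance matrix is not enough.

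*AMS subject classifications.* Primary 62D10; secondary 62J05.

*Key words and phrases.* Cross-fitting, heteroskedasticity, missing data, variance estimation.

**1. Introduction.** In multiple imputation [Rubin (1987)] each missing value is filled in $M\ge2$ times, a complete-data analysis is run on each completed data set, and the results are pooled by a simple variance formula. The usual frequentist justification of the formula is asymptotic. This paper asks when the imputations can be generated so that the formula is exactly unbiased.

We use the model

$$Y_i=X_i\beta+e_i\in\mathbb R^q,\qquad e_1,\dots,e_n\ \text{independent},\quad E(e_i)=0,\quad \operatorname{Var}(e_i)=\Sigma_i. \tag{1}$$

The matrices $X_i$ are fixed and known. The error distributions and the finite matrices $\Sigma_i$ are unknown and may differ between units. The set of missing coordinates is fixed and need not be monotone; equivalently, we condition on a response pattern that is independent of the errors. A superscript $o$ selects observed coordinates, as in $Y_i^o$, $X_i^o$ and $\Sigma_i^o$. Stacking the units gives $Y$ and $X$.

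With complete data, the analyst would estimate $\theta=AX\beta\in\mathbb R^d$ by $AY$ and report the variance estimate $Q(Y)$. Here $A$ is a fixed matrix, and $Q(Y)$ is a nonnegative definite $d\times d$ matrix whose entries are quadratic forms in $Y$. Least squares estimators, weighted totals and domain means are included, with classical, sandwich or jackknife variance estimators.

An *imputation method* uses the observed data and random numbers to produce vectors $Y^*_{(1)},\dots,Y^*_{(M)}$ that have finite second moments and agree with $Y$ at the observed coordinates. With $\hat\theta_{(k)}=AY^*_{(k)}$, the pooled estimator and Rubin's variance estimator are

$$\hat\theta_M=\frac1M\sum_{k=1}^M\hat\theta_{(k)},\qquad \hat V_M=W_M+(1+M^{-1})B_M, \tag{2}$$

where

$$W_M=\frac1M\sum_{k=1}^MQ(Y^*_{(k)}),\qquad B_M=\frac1{M-1}\sum_{k=1}^M(\hat\theta_{(k)}-\hat\theta_M)(\hat\theta_{(k)}-\hat\theta_M)'.$$

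We call the method *exact* if

$$E(\hat\theta_M)=\theta\quad\text{and}\quad E(\hat V_M)=\operatorname{Var}(\hat\theta_M) \tag{3}$$

under every distribution in model (1).

For $q=1$ and i.i.d. normal errors, Schenker and Welsh (1988) proved an asymptotic form of (3) for posterior imputation. Kim (2004) found the finite sample bias in that setting and removed it by adding two degrees of freedom to the posterior distribution of the variance. He also treated other linear estimators, under the congeniality condition of Meng (1994). Kim (2002) and von Hippel (2013) gave related results for means.

With a second normal variable, von Hippel (2016) showed that Kim's prior leaves other biases in place. Tang (2017, 2026) derived closed-form expressions and approximate corrections for normal longitudinal data. For uncongenial analyses, Robins and Wang (2000), Kim, Brick, Fuller and Kalton (2006) and Yang and Kim (2016) replace $\hat V_M$ by another estimator, and Xie and Meng (2017) enlarge it to make it asymptotically conservative. We know of no earlier method that achieves (3) beyond one outcome whose variance is constant, overall or within cells.

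Our main results, Theorems 3.1 and 5.1, give (3) throughout model (1) with formula (2) unchanged. They also remove the first-order variance due to imputation, which Kim's method retains. Unlike Kim's method, ours requires the imputer to know $A$ and $Q$.

Section 2 extends Kim's bias formula to several outcomes and shows the limits of choosing a prior. Section 3 constructs exact imputations and gives the condition for their existence. Section 4 studies efficiency, and Section 5 specializes to multivariate regression. Section 6 discusses the scope of the results. Proofs are in the Appendices.

Throughout, $E_*$ and $\operatorname{Var}_*$ are conditional on the observed data, $\|\cdot\|$ is the Frobenius norm and $\succeq$ is the Loewner order. We put $\operatorname{sym}(S)=(S+S')/2$. For symmetric $S$, we write $S=S^+-S^-$ for the spectral decomposition into nonnegative definite parts.

**2. Finite sample properties.** In this section $X_i=I_q\otimes x_i'$ with $x_i\in\mathbb R^p$, and the errors are i.i.d. $N(0,\Sigma)$ with $\Sigma$ positive definite. Write $Y_i=(Z_i',y_i)'$. The $q-1$ auxiliary outcomes $Z_i$ are always observed, and $y_i$ is observed for $i\le r$, where $p<r<n$. Let $\theta$ be the regression coefficient of $y_i$ on $x_i$, and put $\sigma^2=\operatorname{Var}(y_i)$ and $m=n-r$.

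Let $X_r$, $X_m$ and $X_n$ have rows $x_i'$ for the respondents, the nonrespondents and all units, respectively. Define $H_r=X_r'X_r$, assumed nonsingular, and define $H_m$ and $H_n$ likewise. Put $\Delta=H_r^{-1}-H_n^{-1}$. The analysis is

$$\hat\theta_n=H_n^{-1}X_n'y,\qquad Q=(n-p)^{-1}\mathrm{RSS}_n\,H_n^{-1}, \tag{4}$$

where $\mathrm{RSS}_n$ is the residual sum of squares. The corresponding quantities for the respondents are $\hat\theta_r$ and $\mathrm{RSS}_r$.

The imputations are independent posterior predictive draws under a prior $d\beta\,\pi(d\Sigma)$. The measure $\pi$ is arbitrary, provided that the posterior is almost surely proper and the imputed values have finite second moments.

LEMMA 2.1. *There are an $n\times m$ matrix $N$ with $N'N=I_m$ and $N'X_n=0$, and a matrix $F$ with $FF'=\Delta$, such that for every $y\in\mathbb R^n$*

$$\hat\theta_n=\hat\theta_r+FN'y,\qquad \mathrm{RSS}_n=\mathrm{RSS}_r+|N'y|^2. \tag{5}$$

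*Put $\tilde y=N'y$ and $\tilde y_{(k)}=N'y^*_{(k)}$. Then $(\tilde y,\tilde y_{(1)},\dots,\tilde y_{(M)})$ is independent of $\hat\theta_n$, and its distribution is unchanged when all $M+1$ vectors are multiplied by the same orthogonal matrix.*

The prior therefore affects the second moments through only three numbers. With $\mu=E_*(\tilde y_{(1)})$, they are

$$\lambda=\frac{E|\tilde y_{(1)}|^2}{m\sigma^2},\qquad a_1=\frac{E|\mu|^2}{m\sigma^2},\qquad a_2=\frac{E(\mu'\tilde y)}{m\sigma^2}.$$

THEOREM 2.1. *In the setting of this section, $E(\hat\theta_M)=\theta$ and*

$$\operatorname{Var}(\hat\theta_M)=\sigma^2H_r^{-1}+\sigma^2\{a_1-2a_2+M^{-1}(\lambda-a_1)\}\Delta, \tag{6}$$

$$E(W_M)=\sigma^2\Big\{1+\frac{m(\lambda-1)}{n-p}\Big\}H_n^{-1},\qquad E(B_M)=\sigma^2(\lambda-a_1)\Delta. \tag{7}$$

*Consequently,*

$$E(\hat V_M)-\operatorname{Var}(\hat\theta_M)=\sigma^2\frac{m(\lambda-1)}{n-p}H_n^{-1}+\sigma^2\{\lambda-1-2(a_1-a_2)\}\Delta. \tag{8}$$

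*Suppose that $H_r$ is not a scalar multiple of $H_n$. If* (8) *vanishes at one $\Sigma$ under which $Z_i$ and $y_i$ are uncorrelated, then $E_*(\hat\theta_M)=\hat\theta_r$ almost surely, for all parameter values.*

Appendix A contains the proofs.

For $q=1$ we have $a_1=a_2=0$, and (6)–(8) reduce to Theorem 2.1 of Kim (2004). The bias is then removed by solving the single equation $\lambda=1$. For $q>1$ a second equation appears. Outside proportional designs, a prior of this form can remove the bias for all $\Sigma$ only by making no use of the auxiliary outcomes for estimating $\theta$.

As an example, apply Kim's modified method to the regression of $y_i$ on $(x_i,Z_i)$. Let $r>p+q$ and $\tau^2=\operatorname{Var}(y_i\mid Z_i)$. Then (8) equals

$$\frac{2(q-1)}{r-p-q}\,\frac{m}{n-p}\,\tau^2H_n^{-1}. \tag{9}$$

For a mean with $n=20$, $r=8$, $M=5$ and three auxiliary outcomes uncorrelated with $y_i$, the variance (6) is $0.23\sigma^2$ and the relative bias is about 27%.

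**3. A modification.** We return to model (1) and a general analysis $(A,Q)$, and we allow the $M$ imputations to be dependent given the data. Noise that sums to zero over the imputations raises $\hat V_M$ without changing $\hat\theta_M$. Noise shared by all imputations raises $\operatorname{Var}(\hat\theta_M)$ without changing $B_M$. Both kinds also raise $W_M$, and this effect has to be accounted for exactly.

Let $G$ be an $nq\times d$ matrix with $AG=I_d$ whose rows at the observed coordinates are zero. Adding $Gz$ to a completed data set changes only imputed values and adds $z$ to the estimate. Let $\mathcal K$ be the linear map on symmetric $d\times d$ matrices determined by $\mathcal K(zz')=Q(Gz)$. We use two conditions, neither of which involves unknown quantities.

(C1) Such a $G$ exists, with $\mathcal K(P)\preceq\rho P$ for some positive definite $P$ and some $\rho\in(0,1)$.

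(C2) For each $i$, there is a linear unbiased estimator $T_{-i}$ of $\theta$ that uses only the observed data of the other units.

The map $\mathcal K$ preserves nonnegative definiteness. Under (C1), $-tP\preceq S\preceq tP$ therefore implies $-t\rho^jP\preceq\mathcal K^jS\preceq t\rho^jP$. Hence $I+c\mathcal K$ is invertible for $|c|\le1$, and $(I-\mathcal K)^{-1}=\sum_{j\ge0}\mathcal K^j$ also preserves nonnegative definiteness.

Let a vector $T$ and a symmetric matrix $U$, possibly indefinite, be computed from the observed data. The modified method has four steps.

[N1] Generate $Y^0_{(1)},\dots,Y^0_{(M)}$ by any imputation method.

[N2] Put $Y^1_{(k)}=Y^0_{(k)}+G(T-AY^0_{(k)})$, $W^1_M=M^{-1}\sum_kQ(Y^1_{(k)})$ and $D=U-W^1_M$.

[N3] With $c=(M-1)/(M+1)$, compute

$$S=(I+c\mathcal K)^{-1}D,\qquad R=(I-\mathcal K)^{-1}(I+c\mathcal K)S^-.$$

[N4] Draw independent $N(0,I_d)$ vectors $\xi_0,\dots,\xi_M$, let $\bar\xi=M^{-1}\sum_{k=1}^M\xi_k$, and put

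$$Y^*_{(k)}=Y^1_{(k)}+G\Big\{R^{1/2}\xi_0+\Big(\frac{M}{M+1}S^+\Big)^{1/2}(\xi_k-\bar\xi)\Big\}.$$

Step [N2] removes the variation of the initial estimates between imputations. To retain that variation, one can use the following step instead. Superscripts 0 and 1 indicate the data sets from which (2) is computed.

[N2′] Put $Y^1_{(k)}=Y^0_{(k)}+G\{T-E_*(\hat\theta^0_M)\}$ and $D=U+\operatorname{Var}_*(\hat\theta^1_M)-E_*(\hat V^1_M)$.

LEMMA 3.1. *Under* (C1), *either version of the method satisfies*

$$E_*(\hat\theta_M)=T,\qquad E_*(\hat V_M)=U+\operatorname{Var}_*(\hat\theta_M). \tag{10}$$

*Conversely, if imputations satisfying* (10) *exist for all values of the observed data, $T$ and $U$, then* (C1) *holds.*

THEOREM 3.1. *Let $M\ge2$ and assume* (C1). *An exact imputation method exists if and only if* (C2) *holds.*

*More precisely, either version of* [N1]–[N4] *is exact whenever $E(T)=\theta$ and $E(U)=\operatorname{Var}(T)$, with all these moments finite, throughout model* (1). *Under* (C2), *one such pair consists of any linear unbiased estimator $T=\sum_iL_iY_i^o$ and*

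$$U=\operatorname{sym}\Big\{\sum_{i=1}^nL_iY_i^o(T-T_{-i})'\Big\}. \tag{11}$$

The theorem assumes neither congeniality nor unbiasedness of $Q$. Formula (11) is a form of the leave-out estimator of Kline, Saggio and Sølvsten (2020). It can be indefinite, whereas $\hat V_M$ is always nonnegative definite. The shift in [N2] is a form of calibrated imputation [see, e.g., Pannekoek, Shlomo and de Waal (2013)]. Kim (2001) altered imputed data so that a complete-data variance formula becomes consistent. The new steps are [N3] and [N4].

For the regression analysis of Section 2 both conditions are explicit, and dependence between the imputations cannot be avoided.

PROPOSITION 3.1. *Consider the design and the analysis* (4) *of Section* 2, *with errors as in model* (1).

(a) *Condition* (C1) *holds if and only if $H_m$ is nonsingular and $\operatorname{tr}(H_m^{-1}H_n)<n$.*

(b) *Condition* (C2) *holds if and only if $x_i'H_r^{-1}x_i<1$ for every $i\le r$.*

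(c) *If $p\ge2$, no method whose imputations are i.i.d. given the observed data is exact.*

These three results are proved in Appendix B.

When $H_m=(m/n)H_n$, the condition in (a) is simply $m>p$. Part (c) excludes independent posterior draws under every model and every prior.

Condition (C1) cannot be deleted from Theorem 3.1. Apply (4) to two cells, each with at least two respondents, and let the first cell be fully observed. Then (C2) holds. If the errors vanish in the first cell but not in the second, the first coordinate of $\hat\theta_M$ is constant, while its variance estimator has positive mean under any imputation method.

**4. Efficiency.** Suppose that the matrices $\Sigma_i^o$ and $\Omega=\sum_iX_i^{o\prime}(\Sigma_i^o)^{-1}X_i^o$ are nonsingular. The generalized least squares estimator based on the true covariance matrices, and its variance, are

$$\hat\theta_{\rm GLS}=AX\Omega^{-1}\sum_iX_i^{o\prime}(\Sigma_i^o)^{-1}Y_i^o,\qquad \Phi=AX\Omega^{-1}X'A'.$$

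The first assertion below is a version of the bound of Hansen (2022).

LEMMA 4.1. *If a possibly randomized estimator $\hat\theta$, based on the observed data, is square integrable and unbiased throughout model* (1), *then*

$$\operatorname{Var}(\hat\theta)=\Phi+E\{(\hat\theta-\hat\theta_{\rm GLS})(\hat\theta-\hat\theta_{\rm GLS})'\}. \tag{12}$$

*Every exact imputation method also satisfies*

$$\operatorname{tr}\operatorname{Var}(\hat\theta_M)\ge\operatorname{tr}\Phi+\operatorname{tr}\{E(W_M)-\Phi\}^+. \tag{13}$$

To approach this bound, $T$ must use estimated weights. The usual variance corrections for estimated weights, such as that of Kenward and Roger (1997), are only approximate. We use three folds in cyclic order. Related splitting schemes were used by Newey and Robins (2018) and Fisher and Fisher (2023) to reduce remainder terms.

Divide the units into folds $J_1,J_2,J_3$, indexed modulo 3, such that each $H_l^o=\sum_{i\in J_l}X_i^{o\prime}X_i^o$ is nonsingular. Let $b_l$ be the least squares estimator of $\beta$ from the observed data in $J_l$. For $i\in J_l$, let $\hat\Sigma_i$ be any symmetric estimator of $\Sigma_i$ that uses only the observed outcomes in $J_{l+1}$ and has eigenvalues in a fixed interval $[C_0^{-1},C_0]$. For $i\in J_l$ put

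$$\hat\Omega_l=\sum_{j\in J_l}X_j^{o\prime}(\hat\Sigma_j^o)^{-1}X_j^o,\qquad L_i=AX(3\hat\Omega_l)^{-1}X_i^{o\prime}(\hat\Sigma_i^o)^{-1},$$

and define

$$T=\sum_iL_iY_i^o,\qquad U=\operatorname{sym}\Big\{\sum_{l=1}^3\sum_{i\in J_l}L_i(Y_i^o-X_i^ob_{l+1})(Y_i^o-X_i^ob_{l+2})'L_i'\Big\}. \tag{14}$$

LEMMA 4.2. *The pair* (14) *satisfies $E(T)=\theta$ and $E(U)=\operatorname{Var}(T)=\sum_iE(L_i\Sigma_i^oL_i')$ throughout model* (1).

The accuracy of the $\hat\Sigma_i$ thus matters only for efficiency. To study efficiency, let $n$ grow with $M$, $q$, $d$ and the dimension of $\beta$ fixed. Put $H^o=\sum_lH_l^o$. Allocate the units to folds independently and uniformly, repeating the allocation until $H^o_l\succeq H^o/4$ for each $l$. The allocation is treated as part of the observed data. We assume the following.

(R1) $\|X_i\|\le C_0$, $H^o\succeq(n/C_0)I$, $E|e_i|^4\le C_0$, and the eigenvalues of each $\Sigma_i$ lie in $[C_0^{-1},C_0]$.

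(R2) $\|A\|^2\le C_0/n$, $\|G\|^2\le C_0n$, and $\|Q(u)\|\le C_0|u|^2/n^2$ for all $u$.

(R3) For some $\delta_n\in[n^{-1},1]$ and some nonrandom symmetric $\Psi$ with $\|\Psi\|\le C_0/n$,

$$n^{-1}\sum_iE\|\hat\Sigma_i^o-\Sigma_i^o\|^2\le C_0\delta_n,\qquad n^2E\|W_M^1-\Psi\|^2\le C_0\delta_n.$$

THEOREM 4.1. *Under* (R1)–(R3), *for all large $n$, the method* [N1]–[N4] *with the pair* (14) *is exact, and*

$$\operatorname{Var}(\hat\theta_M)=\Phi+(\Psi-\Phi)^++O(\delta_n^{1/2}/n),\qquad E(W_M)=\Psi+O(\delta_n^{1/2}/n). \tag{15}$$

*If in addition $\Phi-\Psi\succeq(C_0n)^{-1}I$, then*

$$\operatorname{Var}(\hat\theta_M)=\Phi+O(\delta_n/n),\qquad \Pr(\hat\theta_M\ne T)=O(\delta_n). \tag{16}$$

*The constants depend only on $C_0$ and the dimensions.*

When $\delta_n\to0$, (15) gives equality in (13) to first order. No exact method whose mean within-imputation variance is at least as large can have a smaller total variance to that order.

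The next result concerns step [N2′]. If the initial method is already valid and efficient in large samples, then exactness requires only a vanishing change in the data.

PROPOSITION 4.1. *Assume* (R1), (R2) *and the first bound in* (R3), *with $\delta_n\to0$. Let the initial imputations be conditionally i.i.d., with*

$$E_*(\hat\theta^0_M)=\hat\theta_{\rm GLS}+o_p(n^{-1/2}),\qquad E_*(W^0_M+B^0_M)=\Phi+o_p(n^{-1}).$$

*Then the exact method based on* [N2′] *and* (14) *satisfies $|Y^*_{(k)}-Y^0_{(k)}|=o_p(1)$, where the norm is taken over all $nq$ coordinates.*

In particular, the sample mean of any Lipschitz function of the data changes by $o_p(n^{-1/2})$. The results of this section are proved in Appendix C.

**5. Application to multivariate regression.** We now give a fully specified method for which (R3) can be verified. Let $X_i=I_q\otimes x_i'$, and let $\theta$ collect the regression coefficients of the outcomes in a set $\mathcal A$. The analyst uses least squares, $AY=\sum_iA_iY_i$, with residual vectors $\hat e_i$. The variance estimator is either the classical or the sandwich estimator:

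$$Q=\frac1{n-p}\sum_i\hat e_{i\mathcal A}\hat e_{i\mathcal A}'\otimes H_n^{-1}\qquad\text{or}\qquad Q=\sum_iA_i\hat e_i\hat e_i'A_i'. \tag{17}$$

The condition on the design is as follows. It does not require any complete cases when $q\ge3$.

(S) $|x_i|\le C_0$. For every outcome, the sum of $x_ix_i'$ over the units where it is observed is at least $(n/C_0)I$. For every outcome in $\mathcal A$, the same is true over the units where it is missing. Every two outcomes are observed together on at least $n/C_0$ units.

Take $G$ with one block for each outcome in $\mathcal A$, equal to $X_mH_m^{-1}H_n$ at the missing positions of that outcome. Here $X_m$ and $H_m$ refer to those positions.

In fold $l$, estimate each error covariance by the mean product of the residuals from $b_l$, over the units where both outcomes are observed. Use zero if there are no such units. Truncate the eigenvalues of the resulting matrix to $[C_0^{-1},C_0]$ and call the result $\hat\Sigma_{(l)}$. In (14), use $\hat\Sigma_i=\hat\Sigma_{(l+1)}$ for $i\in J_l$.

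In [N1], draw the missing part of each $Y_i$ independently from its conditional distribution given $Y_i^o$ under $N(X_ib_1,\hat\Sigma_{(1)})$. Then apply [N2]–[N4].

THEOREM 5.1. *Assume* (S) *and fix $M\ge2$.*

(a) *For all large $n$, this method is exact.*

(b) *If $\Sigma_i=\Sigma$ has eigenvalues in $[C_0^{-1},C_0]$ and $E|e_i|^4\le C_0$ for all $i$, then, uniformly over such distributions,*

$$\operatorname{Var}(\hat\theta_M)=\Phi+O(n^{-2}),\qquad \Pr(\hat\theta_M\ne T)=O(n^{-1}).$$

(c) *The order $n^{-2}$ cannot be improved. For $q=2$ and any design of Section* 2 *satisfying* (S), *there are two normal distributions, with covariance matrices tending to $I_2$, such that every exact method has $\operatorname{tr}\{\operatorname{Var}(\hat\theta_M)-\Phi\}\ge c_0n^{-2}$ at one of them. Here $n$ is large and $c_0>0$ depends only on $C_0$ and $p$.*

Appendix D gives the proof.

In Kim's setting, $\Phi=\sigma^2H_r^{-1}$, and by (6) his modified method has variance $\Phi+M^{-1}\sigma^2\Delta$. Under (S) the excess over $\Phi$ has order $(Mn)^{-1}$. Theorem 5.1 lowers this to order $n^{-2}$, while extending (3) to all of model (1).

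**6. Discussion.** With one normal outcome, the bias of Rubin's variance estimator is governed by one number, which a prior can set correctly. This fails once a second outcome is present. Dependence between imputations supplies the freedom needed to restore exactness, without assumptions on the form of the errors.

The results have limits. The analysis must be specified before imputation. Several analyses can be treated together by stacking their matrices $A$ and placing their variance estimators on the diagonal of $Q$, provided that (C1) holds for the combined analysis. Condition (C1) can fail when very few values are missing, whereas Kim's result for his own model has no such restriction. The modified values need not respect a restricted range, and nothing is claimed about exact coverage of confidence intervals.

Finally, we have taken the response pattern to be independent of the errors. Lemma 3.1 is conditional on the data and holds under any response mechanism whenever the realized pattern satisfies (C1). The pairs (11) and (14), however, need not be unbiased when response depends on observed outcomes.

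## APPENDIX A

PROOF OF LEMMA 2.1. Let the columns of $N_0$ be an orthonormal basis of $\{(v',0')':X_r'v=0\}$. They are orthogonal to the columns of $X_n$. Let the columns of $N$ be an orthonormal basis of the orthogonal complement of both sets of columns, which has dimension $m$. Then
$$\mathrm{RSS}_n=|N_0'y|^2+|N'y|^2=\mathrm{RSS}_r+|N'y|^2.$$
The matrix $H_n^{-1}X_n'-H_r^{-1}(X_r',0)$ annihilates $X_n$ and $N_0$, so it equals $FN'$ for some $F$. Multiplying it by its transpose gives $FF'=\Delta$. This proves (5).

Let $\mathbf Y=(Z,y)$ be the $n\times q$ data matrix and put $\tilde Z=N'Z$. The matrices $X_n'\mathbf Y$, $N_0'\mathbf Y$ and $(\tilde Z,\tilde y)$ are independent. The rows of the last two are i.i.d. $N(0,\Sigma)$.

Given the observed data, the map from the missing values to $\tilde y$ is an affine bijection. Indeed, if $N'(0',u')'=0$, then $(0',u')'=X_nb+(v',0')'$ with $X_r'v=0$. This forces $b=0$, and hence $u=0$.

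Integrating the complete-data density against the prior now shows that the predictive density of $\tilde y$ is proportional to

$$\int|\Sigma|^{-(n-p)/2}\exp\Big[-\tfrac12\operatorname{tr}\Sigma^{-1}\{\mathbf Y'N_0N_0'\mathbf Y+(\tilde Z,\tilde y)'(\tilde Z,\tilde y)\}\Big]\pi(d\Sigma). \tag{A.1}$$

This involves the observed data only through $N_0'\mathbf Y$ and $\tilde Z$, which gives the independence. Both (A.1) and the distribution of $(\tilde Z,\tilde y)$ are unchanged when $(\tilde Z,\tilde y)$ is multiplied on the left by an orthogonal matrix, which gives the invariance. □

PROOF OF THEOREM 2.1. By the invariance, all the vectors in Lemma 2.1 have mean zero, and their second moment matrices are multiples of $I_m$. The vectors are independent given the observed data. Thus $E(\tilde y\tilde y')=\sigma^2I$ and, for $k\ne l$,

$$E(\tilde y_{(k)}\tilde y_{(k)}')=\lambda\sigma^2I,\qquad E(\tilde y_{(k)}\tilde y_{(l)}')=a_1\sigma^2I,\qquad E(\tilde y_{(k)}\tilde y')=a_2\sigma^2I.$$

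By (5), $\hat\theta_{(k)}=\hat\theta_n+F(\tilde y_{(k)}-\tilde y)$. Hence $\hat\theta_M$ is unbiased, $E(B_M)=\sigma^2(\lambda-a_1)\Delta$, and

$$\operatorname{Var}(\hat\theta_M)=\sigma^2H_n^{-1}+\sigma^2\{1-2a_2+a_1+M^{-1}(\lambda-a_1)\}\Delta,$$

which is (6). A completed residual sum of squares has mean $(r-p+m\lambda)\sigma^2$. This gives (7), and (8) follows.

If $H_r$ is not a multiple of $H_n$, then $H_n^{-1}$ and $\Delta$ are linearly independent. So (8) vanishes only if $\lambda=1$ and $a_1=a_2$. When $Z_i$ and $y_i$ are uncorrelated, $\tilde y$ is independent of $(N_0'\mathbf Y,\tilde Z)$, so $a_2=0$. Then $a_1=0$, which means that $\mu=0$ almost surely. Nonsingular normal distributions have the same null sets, so $E_*(\hat\theta_M)=\hat\theta_r+F\mu=\hat\theta_r$ almost surely under each of them. □

DERIVATION OF (9). Let $\gamma$ be the coefficient of $Z_i$ in the regression of $y_i$ on $(x_i,Z_i)$, and let $\hat\gamma$ be its least squares estimator. The method corresponds to a prior that is flat in $(\beta,\gamma)$, has density $(\tau^2)^{-2}$ in $\tau^2$, and is independently any proper prior in $\Sigma_{ZZ}$. Put $S_Z=Z'N_0N_0'Z$. The draws satisfy
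$$E(\tau^{*2}\mid Z)=\tau^2,\qquad \gamma^*\sim N(\hat\gamma,\tau^{*2}S_Z^{-1}),\qquad \tilde y_{(1)}\sim N(\tilde Z\gamma^*,\tau^{*2}I),$$
and $\tilde Z$ is independent of $(\hat\gamma,\gamma^*,\tau^*)$. The inverse Wishart mean gives $\kappa:=E\operatorname{tr}(\Sigma_{ZZ}S_Z^{-1})=(q-1)/(r-p-q)$. Therefore
$$a_2\sigma^2=\gamma'\Sigma_{ZZ}\gamma,\qquad (a_1-a_2)\sigma^2=\kappa\tau^2,\qquad (\lambda-1)\sigma^2=2\kappa\tau^2.$$
Substitution in (8) gives (9). □

## APPENDIX B

PROOF OF LEMMA 3.1. Write the expression in braces in [N4] as $z_0+z_k$, where $z_0=R^{1/2}\xi_0$. Let $E_\xi$ denote expectation over the $\xi$'s only. Then $\sum_{k=1}^Mz_k=0$, $E_\xi(z_kz_k')=cS^+$ for $k\ge1$, and $\hat\theta_M=\hat\theta_M^1+z_0$. Terms linear in the noise have mean zero, so

$$E_\xi(W_M)=W^1_M+\mathcal K(R+cS^+),\qquad (1+M^{-1})E_\xi(B_M)=(1+M^{-1})B^1_M+S^+. \tag{B.1}$$

By [N3],

$$E_\xi(\hat V_M)-R=\hat V^1_M+(I+c\mathcal K)S^+-(I-\mathcal K)R=\hat V^1_M+D.$$

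Also $\operatorname{Var}_*(\hat\theta_M)=\operatorname{Var}_*(\hat\theta_M^1)+E_*(R)$. It follows that

$$E_*(\hat V_M)-\operatorname{Var}_*(\hat\theta_M)=E_*(\hat V_M^1+D)-\operatorname{Var}_*(\hat\theta^1_M).$$

Under [N2′] the right side is $U$ by definition. Under [N2] it is $U$ because $\hat\theta^1_M=T$ and $B^1_M=0$. In both cases $E_*(\hat\theta_M)=T$.

For the converse, take all observed values to be zero, $T=0$ and $U=-I$. Let $\bar u$ be the mean of the $M$ completed vectors, and put $P=E_*(A\bar u\bar u'A')$. Since

$$\hat V_M\succeq W_M=Q(\bar u)+M^{-1}\sum_kQ(Y^*_{(k)}-\bar u)\succeq Q(\bar u),$$

equation (10) gives $P\succeq I+E_*Q(\bar u)$.

Put $G=E_*(\bar u\bar u'A')P^{-1}$. Its rows at observed coordinates vanish, $AG=I$, and $E_*\{(\bar u-GA\bar u)(A\bar u)'\}=0$. Thus $E_*Q(\bar u)=\mathcal K(P)+E_*Q(\bar u-GA\bar u)\succeq\mathcal K(P)$. Hence $\mathcal K(P)\preceq P-I$, which implies (C1). □

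PROOF OF THEOREM 3.1. Let $(T,U)$ have the stated properties. Then $D$ is integrable, and so are $S^+$ and $R$. The modified values therefore have finite second moments. By (10), $E(\hat\theta_M)=\theta$ and

$$E(\hat V_M)=\operatorname{Var}(T)+E\{\operatorname{Var}_*(\hat\theta_M)\}=\operatorname{Var}(\hat\theta_M).$$

Under (C2), $T-T_{-i}$ has mean zero and $T_{-i}$ is independent of $Y_i^o$. The $i$th term in (11) therefore has mean $\operatorname{Cov}(L_iY_i^o,T)=L_i\Sigma_i^oL_i'$. Summing gives $E(U)=\operatorname{Var}(T)$.

Now suppose that an exact method exists and that (C2) fails at unit $i$. Then there is a vector $b$ with $X_j^ob=0$ for all $j\ne i$ and $AXb\ne0$. By exactness, $h=\hat\theta_M\hat\theta_M'-\hat V_M$ has mean $\theta\theta'$ throughout (1).

Consider the two distributions with $\beta=\pm b$ and standard normal errors. The observed data of the units $j\ne i$ have the same distribution under both. Under their equal mixture, the vectors $Y_1^o,\dots,Y_n^o$ are therefore independent with mean zero. This is the observed-data distribution of a member of (1) with $\beta=0$, so $E(h)=0$. But $E(h)=(AXb)(AXb)'\ne0$ under each component of the mixture, a contradiction. □

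PROOF OF PROPOSITION 3.1. (a) Let $G_m$ consist of the rows of $G$ at the missing positions. The equation $AG=I$ reads $X_m'G_m=H_n$, which requires $H_m$ to be nonsingular. Put $\Gamma=H_nH_m^{-1}H_n-H_n\succeq0$. The residual sum of squares of $Gz$ is
$$|G_mz|^2-z'H_nz\ge z'\Gamma z,$$
with equality for the minimum norm solution $G_m=X_mH_m^{-1}H_n$. Hence $\mathcal K(H_n^{-1})\succeq\rho_0H_n^{-1}$, with equality for that solution, where

$$\rho_0=\{\operatorname{tr}(H_m^{-1}H_n)-p\}/(n-p).$$

So $\rho_0<1$ implies (C1). Conversely, under (C1), let $t>0$ be the largest number with $P\succeq tH_n^{-1}$. Then $\rho P\succeq\mathcal K(P)\succeq t\rho_0H_n^{-1}$, and maximality gives $\rho_0\le\rho<1$.

(b) The coefficients of different outcomes are unrelated parameters. Thus (C2) holds exactly when $H_r-x_ix_i'$ is nonsingular for each $i\le r$.

(c) Since $r>p$, some respondent $i$ has $x_i'H_r^{-1}x_i<1$. Let $\beta=0$, let $y_i=\pm1$ with equal probabilities, and let all other errors be zero. If $\hat\theta_M$ is unbiased, the two values of $E_*(\hat\theta_M)$ are $t$ and $-t$ for some vector $t$. Choose $v\ne0$ orthogonal to $t$. For conditionally i.i.d. imputations,
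$$\operatorname{Var}(v'\hat\theta_M)=M^{-1}E(v'B_Mv).$$
Every completed residual sum of squares is at least $\mathrm{RSS}_r>0$, so $v'W_Mv>0$. Therefore $E(v'\hat V_Mv)>\operatorname{Var}(v'\hat\theta_M)$. □

## APPENDIX C

PROOF OF LEMMA 4.1. Truncate and center $e_i^o$ to obtain a bounded vector $\varphi_i$, and put $\psi_i=\{E(\varphi_ie_i^{o\prime})\}^{-1}\varphi_i$. For a large truncation level this is well defined, and $E(e_i^o\psi_i')=I$. As the level increases, $\psi_i\to(\Sigma_i^o)^{-1}e_i^o$ in mean square.

For any $b$ and small $|t|$, reweight the distribution of the observed data by $\prod_i(1+t\psi_i'X_i^ob)$. The units remain independent and have means $X_i^o(\beta+tb)$. Unbiasedness gives

$$E\Big\{\hat\theta\prod_i(1+t\psi_i'X_i^ob)\Big\}=AX(\beta+tb).$$

Comparing coefficients of $t$ and removing the truncation, we get
$$E\Big\{\hat\theta\sum_ie_i^{o\prime}(\Sigma_i^o)^{-1}X_i^o\Big\}=AX.$$
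Thus $\operatorname{Cov}(\hat\theta,\hat\theta_{\rm GLS})=\Phi$, which proves (12).

For an exact method, $\operatorname{Var}(\hat\theta_M)-\Phi$ dominates both $0$ and $E(W_M)-\Phi$. Evaluating its trace in an eigenbasis of $E(W_M)-\Phi$ gives (13). □

PROOF OF LEMMA 4.2. Condition on the folds. The $L_i$ are bounded and $\sum_iL_iX_i^o=AX$, so $T-\theta=\sum_iL_ie_i^o$. Each term has mean zero because $L_i$ is independent of $e_i$.

The terms are also uncorrelated. Any two distinct units can be labeled so that $i\in J_l$ and $j\in J_l\cup J_{l+1}$. Then $L_i$ and $L_j$ involve only $J_{l+1}\cup J_{l+2}$, so $e_i$ is independent of $(L_i,L_j,e_j)$. This gives the formula for $\operatorname{Var}(T)$.

Now let $i\in J_l$ and condition on the data in $J_{l+1}$, which fixes $L_i$ and $b_{l+1}$. The vectors $e_i$ and $b_{l+2}-\beta$ remain independent with mean zero. The $i$th term of $U$ therefore has conditional mean $L_i\Sigma_i^oL_i'$. □

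PROOF OF THEOREM 4.1. The letter $C$ denotes constants that depend only on $C_0$ and the dimensions. By (R2), the operator norm of $\mathcal K$ is $O(n^{-1})$. So (C1) holds with $P=I$ for large $n$.

Define $\Omega_l$ as $\hat\Omega_l$ with the true covariance matrices. Under unrestricted allocation, $E\|3H_l^o-H^o\|^2$ and $E\|3\Omega_l-\Omega\|^2$ are $O(n)$. By Chebyshev's inequality, an allocation is accepted with probability tending to one. The second bound therefore also holds for the accepted allocation. Exactness follows from Lemma 4.2 and Theorem 3.1.

Let $\bar L_i=AX\Omega^{-1}X_i^{o\prime}(\Sigma_i^o)^{-1}$ and $\varepsilon_i=\|\hat\Sigma_i^o-\Sigma_i^o\|$. Both $\Omega$ and $\hat\Omega_l$ are at least $(n/C)I$, and $\|AX\|\le C$. Hence $\|L_i\|+\|\bar L_i\|\le C/n$ and, for $i\in J_l$,

$$\|L_i-\bar L_i\|\le\frac Cn\Big(\varepsilon_i+\frac1n\sum_j\varepsilon_j+\frac1n\|3\Omega_l-\Omega\|\Big).$$

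Because $\sum_iL_i\Sigma_i^o\bar L_i'=\Phi$, we have

$$\sum_iL_i\Sigma_i^oL_i'=\Phi+\Lambda,\qquad \Lambda=\sum_i(L_i-\bar L_i)\Sigma_i^o(L_i-\bar L_i)'.$$

The preceding bounds give $\|\Lambda\|\le C/n$ and $E\|\Lambda\|=O(\delta_n/n)$. Thus

$$\operatorname{Var}(T)=\Phi+O(\delta_n/n),\qquad E\|\Lambda\|^2=O(\delta_n/n^2). \tag{C.1}$$

Put $s^2=n^{-1}\sum_i|e_i|^2$ and $w=\sum_l|b_l-\beta|$. By (R1), $E(s^4)=O(1)$ and $E(w^4)=O(n^{-2})$. Expanding (14) gives

$$\Big\|U-\Phi-\Lambda-\sum_iL_i(e_i^oe_i^{o\prime}-\Sigma_i^o)L_i'\Big\|\le\frac Cn(sw+w^2).$$

The right side has mean square $O(n^{-3})$. So does the sum on the left, because its terms in $J_l$ are independent and centered given the folds and the data in $J_{l+1}$. Therefore

$$E\|U-\Phi\|^2=O(\delta_n/n^2). \tag{C.2}$$

Combining (C.2), (R3), the bound on $\mathcal K$ and $\|\Phi-\Psi\|\le C/n$, we find that $\eta=\|S-(\Phi-\Psi)\|$ satisfies $E(\eta^2)=O(\delta_n/n^2)$. Moreover,

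$$\operatorname{Var}(\hat\theta_M)=\operatorname{Var}(T)+E(R),\qquad \|R-S^-\|\le C\|S^-\|/n.$$

The matrix $S^-$ is the projection of $-S$ onto the convex cone of nonnegative definite matrices. Hence $\|S^--(\Psi-\Phi)^+\|\le\eta$. This proves the first part of (15). The second follows from (B.1) and (R3).

Finally, suppose that $\Phi-\Psi\succeq(C_0n)^{-1}I$. Then $R=0$, and so $\hat\theta_M=T$, unless $\eta>(C_0n)^{-1}$. That event has probability $O(\delta_n)$. Also
$$\|R\|\le C\eta\,1\{\eta>(C_0n)^{-1}\}\le Cn\eta^2,$$
so $E\|R\|=O(\delta_n/n)$. Together with (C.1), this proves (16). □

PROOF OF PROPOSITION 4.1. Equations (C.1) and (C.2) do not use the second bound in (R3). By (12) and (C.1), $T-\hat\theta_{\rm GLS}=o_p(n^{-1/2})$. The shift $v=G\{T-E_*(\hat\theta_M^0)\}$ therefore satisfies $|v|=o_p(1)$ and $Q(v)=o_p(n^{-2})$.

We have $E_*(W_M^0)=O_p(n^{-1})$. The Cauchy–Schwarz inequality for the nonnegative forms $t'Q(\cdot)t$ then gives $E_*(W_M^1-W_M^0)=o_p(n^{-1})$. For conditionally i.i.d. initial imputations, $D=U-E_*(W_M^1+B_M^0)$, so $D=o_p(n^{-1})$. The same holds for $S^+$ and $R$. Since $\|G\|=O(n^{1/2})$, the noise added in [N4] has norm $o_p(1)$. □

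## APPENDIX D

PROOF OF THEOREM 5.1. (a) Condition (S) implies (R2) and the design conditions in (R1), with a larger constant. As in Appendix C, suitable folds exist and (C1) holds for large $n$. Truncation of the eigenvalues gives the initial imputations finite second moments throughout (1). Lemma 4.2 and Theorem 3.1 now give exactness.

(b) We verify the conditions for (16) with $\delta_n=n^{-1}$ and $\Psi=\Sigma_{\mathcal A\mathcal A}\otimes H_n^{-1}=\operatorname{Var}(AY)$.

*The covariance estimators.* Outside an event of probability $O(n^{-1})$, every pair of outcomes is observed on at least $n/(4C_0)$ units in each fold. For such allocations, the error in an entry of the untruncated estimator is an average of at least $n/(4C_0)$ independent centered products, plus a term bounded by $C(sw+w^2)$. Here $s$ and $w$ are as in Appendix C. The mean squared error is therefore $O(n^{-1})$.

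Truncation is the projection onto a bounded convex set containing $\Sigma$. It cannot increase the error, and it bounds the error on the exceptional event. Hence $E\|\hat\Sigma_{(l)}-\Sigma\|^2=O(n^{-1})$.

*The within-imputation variance.* Fix $k$ and omit it from the notation. With a superscript $m$ for missing coordinates, the initial imputed vector for unit $i$ is

$$X_i^mb_1+\Gamma_i(\hat\Sigma_{(1)})(Y_i^o-X_i^ob_1)+\Xi_i(\hat\Sigma_{(1)})\zeta_i.$$

Here $\zeta_i$ is standard normal, $\Gamma_i$ is the regression matrix, and $\Xi_i$ is the square root of the conditional covariance matrix. Both functions are bounded and Lipschitz on the set of symmetric matrices with eigenvalues in $[C_0^{-1},C_0]$.

Let $u_i$ have observed part $e_i^o$ and missing part $\Gamma_i(\Sigma)e_i^o+\Xi_i(\Sigma)\zeta_i$. The $u_i$ are independent, with mean zero, covariance matrix $\Sigma$ and bounded fourth moments. By [N2],

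$$Y^1-X\beta-u=(I-GA)(Y^0-X\beta-u)+G(T-\theta-Au).$$

Let $\Pi$ be the projection onto the columns of $X$, and write the residual vector $(I-\Pi)Y^1$ as $u+v$. Since $\|GA\|\le C$, the last display gives $n^{-1/2}|v|\le C(\varepsilon s_1+w_1)$, where

$$\varepsilon=\|\hat\Sigma_{(1)}-\Sigma\|\le C,\qquad s_1^2=n^{-1}\sum_i(|e_i|^2+|\zeta_i|^2),$$

$$w_1=|b_1-\beta|+|T-\theta|+|Au|+n^{-1/2}|\Pi u|.$$

The last term is at most $C|n^{-1}X'u|$. Thus each term of $w_1$ is controlled by at most three sums of conditionally independent centered vectors with coefficients $O(n^{-1})$. It follows that $E(w_1^4)=O(n^{-2})$.

Both estimators in (17) have the form $\sum_iQ_i(\hat e_i)$, where $Q_i$ is quadratic with coefficients $O(n^{-2})$. Therefore

$$n\Big\|Q(Y^1)-\sum_iQ_i(u_i)\Big\|\le C(\varepsilon s_1^2+w_1s_1+w_1^2).$$

The right side has mean square $O(n^{-1})$. For its first term, use $\varepsilon s_1^2\le\varepsilon E(s_1^2)+C|s_1^2-E(s_1^2)|$. For the other two, use the fourth moment bounds on $w_1$ and $s_1$.

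The sum $\sum_iQ_i(u_i)$ has mean $n\Psi/(n-p)$ or $\Psi$, and its entries have variance $O(n^{-3})$. Averaging over $k$ gives $n^2E\|W_M^1-\Psi\|^2=O(n^{-1})$.

*The gap between $\Phi$ and $\Psi$.* With a common $\Sigma$ and the same regressors for all outcomes, $AY$ is the complete-data generalized least squares estimator. Hence $\Phi-\Psi=\operatorname{Var}(\hat\theta_{\rm GLS}-AY)$. Let $A_m$ consist of the columns of $A$ at missing coordinates. The estimator $\hat\theta_{\rm GLS}$ does not involve those coordinates, so
$$\Phi-\Psi\succeq C_0^{-1}A_mA_m'.$$
The matrix $A_mA_m'$ is block diagonal with blocks $H_n^{-1}H_mH_n^{-1}\succeq(Cn)^{-1}I$. Part (b) now follows from (16).

(c) Take $\beta=0$ and $y_i=\gamma Z_i+\epsilon_i$, where all $Z_i$ and $\epsilon_i$ are independent standard normal variables and $\gamma\in\{0,n^{-1/2}\}$. Since $y_i-\gamma Z_i$ is independent of $Z_i$, generalized least squares fits these two variables separately. By (5), the resulting estimator is $\hat\theta_\gamma=\hat\theta_r+\gamma F\tilde Z$.

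Given $Z$, the minimum of the two densities of $(y_1,\dots,y_r)$ has integral at least
$$\omega(Z)=\Pr\{|N(0,1)|>|Z|/(2n^{1/2})\mid Z\}.$$
By (12) and the inequality $|t-t_0|^2+|t-t_1|^2\ge|t_0-t_1|^2/2$,

$$\sum_\gamma\operatorname{tr}\{\operatorname{Var}_\gamma(\hat\theta_M)-\Phi_\gamma\}=\sum_\gamma E_\gamma|\hat\theta_M-\hat\theta_\gamma|^2\ge\frac1{2n}E\{|F\tilde Z|^2\omega(Z)\}. \tag{D.1}$$

On the event $|Z|^2\le2n$, whose probability tends to one, $\omega(Z)$ is bounded below by a positive constant. Also $E|F\tilde Z|^2=\operatorname{tr}\Delta$ and $E|F\tilde Z|^4\le3(\operatorname{tr}\Delta)^2$. By the Cauchy–Schwarz inequality, the right side of (D.1) is at least $\operatorname{tr}\Delta/(Cn)$ for large $n$.

Finally, the last $m$ columns of $FN'$ are $H_n^{-1}X_m'$. Hence $\Delta\succeq H_n^{-1}H_mH_n^{-1}\succeq(Cn)^{-1}I$, which proves (c). □
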